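# Singular Perturbation Approximations inside Nonlinear Quantum Feedback Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the components of a quantum feedback loop may be replaced by their singular limits. The loop joins a lossless passive linear network to a nonlinear plant, which is a Hudson–Parthasarathy model with bounded coefficients or a strong limit of such models. Suppose that the transfer functions converge pointwise and the plants converge strongly. We prove that the closed-loop state vectors then converge in mean square over one loop phase, provided that the limiting loop conserves probability at almost every phase. This proviso is automatic when the limit consists of a finite order network and a finite-level plant. Hence singular perturbation, adiabatic elimination and the removal of delays can be carried out simultaneously, at arbitrary relative rates. For a bounded limiting plant, a loss or small gain condition gives convergence at every phase. An example shows that individual phases can otherwise fail.

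## I. Introduction

Reduced models of linear quantum systems are wanted mainly for use in feedback loops. Petersen [1] studied passive systems which are physically realizable for every value of a singular perturbation parameter. He showed that the transfer function of the slow subsystem is again unitary on the imaginary axis. Active systems were treated in [2]. These are statements about transfer functions, and input-output convergence is weaker than convergence of the quantum evolution [3]. The difference matters when the loop contains a nonlinear element, which can send photons to the high frequencies at which the reduced model is wrong.

Strong convergence of the evolution is known for adiabatic elimination under prescribed scalings and structural assumptions [4]–[6]. Feedback involves a second singular limit, in which the propagation delays vanish. Gough and James [7] obtained the resulting reduction formula from a network Hamiltonian whose essential self-adjointness they left as a conjecture. The two reduction formulas commute [8], [9], which is a statement about iterated limits.

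More recently, Bouten and Gough [10] defined networks with delays by time slicing, and Bouten [11] proved the zero delay limit for a series connection. The closest result to ours is [12], where strong convergence of the components is lifted to a network with *fixed positive* delays. That proof composes a number of steps inversely proportional to the shortest delay, so it does not apply when the delays shrink or are absent. There are also existence results and error bounds for systems coupled linearly to Gaussian environments [13], [14]. They use the total variation of the memory kernel, a norm in which singular perturbations generally do not converge, and they do not allow operator-valued scattering.

This paper shows that closing the loop is jointly continuous in the plant and in the transfer function of the network, in mean square over a common phase shift on the outputs of the plant. The only condition is that the limiting loop conserve probability at almost every phase. The approximating networks may have arbitrary orders and delays, and they need no stability margin. In particular, the hypotheses of [1] justify the reduced model in feedback with any finite-level plant, in this mean square sense. We give no rates of convergence.

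The proof expands the evolution in the number of photons which leave the plant. Each term is built from finitely many operators that are bounded independently of the speed of the components. The sum is a bounded analytic function whose boundary values are the lossless loops, and conservation of probability turns termwise convergence into convergence on the boundary. Averaging over a parameter to remove resonances is familiar from spectral theory [15]. The auxiliary linear system that we attach to the plant has Gough's characteristic operator [16] as its transfer function.

Section II constructs the closed loop and identifies it with the standard models. Section III contains the limit theorems, Section IV gives an example with an exceptional phase, and Section V concludes. The theorems are proved in the Appendix.

## II. A Class of Quantum Feedback Systems

All Hilbert spaces are separable. We write $\Gamma(\mathcal K)$ for the boson Fock space over $\mathcal K$, $e(x)$ for its exponential vectors, and $\Gamma(C)e(x)=e(Cx)$. Identity factors in tensor products are omitted, and $\langle e(g),\cdot\rangle$ denotes a partial inner product.

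A *bounded plant* on $\mathfrak h$ with $m$ ports consists of a unitary $S$ on $\mathbb C^m\otimes\mathfrak h$, a bounded $L:\mathfrak h\to\mathbb C^m\otimes\mathfrak h$, and a bounded Hamiltonian $\mathcal H$. It is *finite-level* if $\dim\mathfrak h<\infty$. Put $Y=-i\mathcal H-\frac12L^\dagger L$ and $M=-L^\dagger S$. The quantum stochastic differential equation (QSDE) of [17] defines unitary propagators $U_{t,s}$ on $\mathfrak h\otimes\Gamma(L^2([s,t];\mathbb C^m))$. Their matrix elements $X_t=\langle e(g1_{[s,t]}),U_{t,s}e(f1_{[s,t]})\rangle$ satisfy $X_s=I$ and

$$\dot X_t=\mathcal G(g(t),f(t))X_t,\qquad \mathcal G(g,f)=Y+Mf+g^\dagger L+g^\dagger Sf. \tag{1}$$

We call $\mathcal G$ the *symbol* of the QSDE.

**Definition 1.** A *plant* is a strongly continuous unitary cocycle $U_{t,s}$ which is a strong limit of propagators of bounded plants. Plants $U^k$ on $\mathfrak h$ *converge* to a plant $U$ on a closed subspace $\mathfrak h_0$ if $U^k_{t,s}\chi\to U_{t,s}\chi$ for all $s\le t$ and all $\chi\in\mathfrak h_0\otimes\Gamma(L^2([s,t];\mathbb C^m))$.

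This is the convergence provided by [4]–[6]. By unitarity, the adjoints converge on the same vectors.

**Definition 2.** A *lossless network* is a square matrix function

$$\Phi=\begin{bmatrix}\Phi_{ee}&\Phi_{e\ell}\\ \Phi_{\ell e}&\Phi_{\ell\ell}\end{bmatrix}$$

which is bounded and analytic on $\operatorname{Re}s>0$ and unitary almost everywhere on the imaginary axis. The index $e$ labels $p\ge0$ external ports, and $\ell$ labels the $m$ ports joined to the plant. The network is *delayed* if $e^{s\tau}\Phi_{\ell\ell}(s)$ is bounded for some $\tau>0$. It has *finite order* if $\Phi$ is rational.

A finite order network has a minimal realization by $n\ge0$ oscillators, with annihilation operators $a$, such that $F$ is Hurwitz and

$$\Phi(s)=K+H(sI-F)^{-1}G,\quad F+F^\dagger+H^\dagger H=0,\quad G=-H^\dagger K,\quad K^\dagger K=I; \tag{2}$$

see [1], [18].

We label each photon by the signal which it produces at the outputs of the network, as in the outgoing representation of [19]. Thus let $\mathcal K=L^2(\mathbb R_+;\mathbb C^{p+m})$, on which $\Phi$ acts as a causal isometry. Define isometries $Ah=(0,h)$ and $B=\Phi A$, so that $A^\dagger B=\Phi_{\ell\ell}$. The mode $Ah$ reaches the plant with profile $h$, and the mode $Bh$ leaves it with profile $h$. The transfer function $B(s)$ consists of the last $m$ columns of $\Phi(s)$. The modes present at time $t$ form the space

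$$\mathcal N_t=\big(AL^2[0,t]\oplus BL^2[t,\infty)\big)^\perp .$$

Let $P=I-BB^\dagger$ be the projection onto $\mathcal N_0$, and let $Q_t=I-A1_{[0,t]}A^\dagger$.

If the network is delayed by $\tau$ and $0\le t-s\le\tau$, then

$$\mathcal N_s=AL^2[s,t]\oplus\mathcal R,\qquad \mathcal N_t=BL^2[s,t]\oplus\mathcal R, \tag{3}$$

where $\mathcal R=(AL^2[0,t]\oplus BL^2[s,\infty))^\perp$. For $|z|\le1$, define $\hat U_{t,s}(z):\mathfrak h\otimes\Gamma(\mathcal N_s)\to\mathfrak h\otimes\Gamma(\mathcal N_t)$ as follows. It applies $U_{t,s}$ to the plant and the first summand in (3), multiplies by $z$ for each outgoing photon, and leaves $\Gamma(\mathcal R)$ unchanged. The *closed-loop evolution* on $\mathfrak h\otimes\Gamma(\mathcal K)$ is

$$W_T(z)=\hat U_{t_J,t_{J-1}}(z)\cdots\hat U_{t_1,t_0}(z)\,\Gamma(P), \tag{4}$$

where $0=t_0<\dots<t_J=T$ has mesh at most $\tau$. By the cocycle property, the choice of partition is immaterial.

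For $|z|=1$, this is the unitary evolution from $\mathfrak h\otimes\Gamma(\mathcal N_0)$ to $\mathfrak h\otimes\Gamma(\mathcal N_T)$ with a phase shifter $z$ on the outputs of the plant. For pure delay lines it is the construction of [10], up to a relabelling of modes. For $|z|<1$, it is the amplitude that an attenuator in the same position removes no photon.

**Theorem 1.** For $|z|<1$, the definition (4) has a unique extension to all plants and all lossless networks with the following property. If $U^k$ converges to $U$ and $B_k(s)\to B(s)$ for every $\operatorname{Re}s>0$, then

$$W^k_T(z)\psi\to W_T(z)\psi\qquad\text{for all }\psi\in\mathfrak h_0\otimes\Gamma(\mathcal K).$$

The extension is analytic in $z$, and $\|W_T(z)\psi\|\le\|\Gamma(P)\psi\|$.

For $|z|=1$ we define $W_T(z)$ as the weak limit of $W_T(rz)$ as $r\uparrow1$, whenever this exists. By Fatou's theorem [20, Ch. V], it exists as a strong limit for almost every $z$. For delayed networks it agrees with (4). The loop is *conservative at* $z$ if $W_T(z)$ exists and $\|W_T(z)\psi\|=\|\Gamma(P)\psi\|$ for all $\psi$.

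A bounded plant and a finite order network already have a standard closed-loop model, the feedback reduction of [7]. It is the QSDE on $\mathfrak h\otimes\Gamma(\mathbb C^n)$ with symbol

$$\mathcal G_z(g,f)=\mathcal L(g,f)+Y+M\hat u+z(a^\dagger G_\ell+g^\dagger K_{e\ell})\hat y, \tag{5}$$

where $\mathcal L(g,f)=a^\dagger(Fa+G_ef)+g^\dagger(H_ea+K_{ee}f)$ and

$$\hat u=H_\ell a+K_{\ell e}f+zK_{\ell\ell}\hat y,\qquad \hat y=L+S\hat u. \tag{6}$$

The model is *well-posed* if $I-zSK_{\ell\ell}$ is invertible. For $|z|=1$ it then belongs to the class of oscillator models of [8]. By [21] it has a unitary solution $U^z_t$, whose matrix elements satisfy the differential equation in (1), with symbol $\mathcal G_z$, when tested against vectors with finitely many oscillator quanta.

To compare the two descriptions, associate with $x\in\mathcal K$ the signals $v=\Phi^\dagger x$ and $\eta(t)=\int_t^\infty e^{F^\dagger(s-t)}H^\dagger x(s)\,ds$. From (2),

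$$\dot\eta=F\eta+Gv,\qquad x=H\eta+Kv,\qquad \tfrac{d}{dt}|\eta|^2=|v|^2-|x|^2. \tag{7}$$

Hence $\Omega_tx=(\eta(t),\,x_e1_{[0,t]}+v_e1_{(t,\infty)})$ is a unitary map from $\mathcal N_t$ onto $\mathbb C^n\oplus L^2(\mathbb R_+;\mathbb C^p)$. It records the oscillators, the past outputs and the future inputs.

**Theorem 2.** Consider a bounded plant and a finite order network. If $|z|=1$ and the model (5), (6) is well-posed, then the loop is conservative at $z$, and

$$W_T(z)=\Gamma(\Omega_T)^\dagger U_T^z\,\Gamma(\Omega_0)\qquad\text{on }\mathfrak h\otimes\Gamma(\mathcal N_0).$$

## III. Singularly Perturbed Quantum Feedback Systems

### A. General Singular Perturbations

The next theorem is our main result.

**Theorem 3.** Let the plants $U^k$ converge to $U$, and let $\Phi_k,\Phi$ be lossless networks with $B_k(s)\to B(s)$ for every $\operatorname{Re}s>0$. Suppose that the limiting loop is conservative at $e^{i\theta}$ for almost every $\theta$. Then, for every $\psi\in\mathfrak h_0\otimes\Gamma(\mathcal K)$,

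$$\lim_{k\to\infty}\int_0^{2\pi}\big\|W_T^k(e^{i\theta})\psi-W_T(e^{i\theta})\psi\big\|^2d\theta=0. \tag{8}$$

The conservativity assumption holds if $\Phi$ is delayed. It also holds if $\Phi$ has finite order and $U$ is finite-level.

Conversely, if (8) holds for all $T$ and $\psi$ with every fixed two-level plant, then $B_k(s)\to B(s)$ for every $\operatorname{Re}s>0$.

When the approximating loops are conservative, (8) forces the limit to be conservative almost everywhere, so this assumption cannot be weakened. By (8), the set of phases at which the error exceeds a given tolerance has measure tending to zero. The mean error therefore vanishes for any distribution of the phase which has a density, however narrow.

We apply the theorem first to the systems of [1]:

$$\begin{aligned}da_1&=(F_{11}a_1+F_{12}a_2)\,dt+G_1du,\\ \epsilon\,da_2&=(F_{21}a_1+F_{22}a_2)\,dt+G_2du,\\ dy&=(H_1a_1+H_2a_2)\,dt+K\,du.\end{aligned} \tag{9}$$

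Let $\Phi_\epsilon$ be the transfer function of (9), and let $\Phi_0$ be that of the slow subsystem obtained by putting $\epsilon=0$.

**Corollary 1.** Suppose that (9) is physically realizable in the sense of [1] for all $\epsilon>0$, and that $F_{22}$ is nonsingular. For $\epsilon\ge0$, form the model (5), (6) from a minimal realization of $\Phi_\epsilon$ and a fixed finite-level plant, with $z=e^{i\theta}$. Start the oscillators in the vacuum, and the plant and external inputs in any fixed state. Let $\rho_\epsilon(T,\theta)$ be the joint state of the plant and the output field on $[0,T]$. Then

$$\lim_{\epsilon\to0}\int_0^{2\pi}\|\rho_\epsilon(T,\theta)-\rho_0(T,\theta)\|_1^2\,d\theta=0.$$

*Proof.* By [1, Theorem 3] and its proof, $\Phi_\epsilon$ and $\Phi_0$ have no poles in $\operatorname{Re}s>0$, they are unitary on the imaginary axis, and $\Phi_\epsilon(s)\to\Phi_0(s)$. They are therefore finite order lossless networks. Each model is well-posed except at finitely many phases.

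A pure initial state $\chi$ of the plant and inputs corresponds to $\psi_\epsilon=\Gamma(\Phi_\epsilon A_e)\chi$, where $A_ef=(f,0)$. Since $\Phi_\epsilon\to\Phi_0$ strongly (see Step 1 in the Appendix), we have $\psi_\epsilon\to\psi_0$. Apply Theorems 2 and 3 and take a partial trace. Mixed states follow by convexity. $\square$

This covers the pathological systems of [1], whose slow realization is neither minimal nor Hurwitz. The same argument gives a joint limit for nonlinear components.

**Corollary 2.** Let the plants $U^k$ converge to a finite-level plant $(S,L,\mathcal H)$. Place the phase shifter $e^{i\theta}$ on their outputs, and connect some outputs to inputs by initially empty lines whose positive delays tend to zero with $k$. For initial states in which the plant is supported on $\mathfrak h_0$, the joint state of the plant and outputs converges, in the sense of Corollary 1, to that of the feedback reduction of $(e^{i\theta}S,e^{i\theta}L,\mathcal H)$.

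*Proof.* Here $\Phi_k$ is a permutation matrix in which some entries carry factors $e^{-s\tau}$. It converges to a constant network, so Theorems 2 and 3 apply with $n=0$. $\square$

No relation is required between the delays and the time scale of the eliminated dynamics.

### B. Loops with Gain Less than One

Under a gain condition, there is no need to average over the phase.

**Theorem 4.** Let $U^k$ converge to a bounded plant $U$, and let $B_k(s)\to B(s)$ as in Theorem 3. Suppose that one of the following conditions holds.

(a) $U^k=U$ for all $k$. There are constant matrices $D_1,D_2$ and a number $\sigma\ge0$ such that $\|D_2SD_1\|<1$ and $(\Phi_k)_{\ell\ell}=D_1\Xi_kD_2$, where $\Xi_k$ is analytic and $\|\Xi_k(s)\|\le1$ on $\operatorname{Re}s>\sigma$.

(b) There is a $\gamma\in(0,1)$ such that $\|(\Phi_k)_{\ell\ell}(s)\|\le\gamma$ for all $k$ and all $\operatorname{Re}s>0$.

Then, for every $|z|=1$, the operators $W^k_T(z)$ exist, the limiting loop is conservative at $z$, and $W_T^k(z)\psi\to W_T(z)\psi$ for all $\psi\in\mathfrak h_0\otimes\Gamma(\mathcal K)$.

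For delay lines, take $\Xi_k$ to be the diagonal matrix of delays. Condition (a) then says that the internal block of $S$ is a strict contraction, possibly after a diagonal similarity. For such bounded plants, the formula of [7] is the strong zero delay limit. This includes the series connection, where the internal block is strictly triangular. Condition (b) places no bound on the coefficients of the approximating plants.

## IV. Illustrative Example

Consider two fast cavities with opposite detunings and no external ports. In (2), take

$$F=-\frac{2I+i\Delta}{\epsilon},\qquad G=H=\frac{2}{\sqrt\epsilon}I,\qquad K=-I,\qquad \Delta=\operatorname{diag}(1,-1).$$

This is a Hurwitz system in the special Hamiltonian class of [1]. Its reduced model is the constant matrix $\Phi_0=(2I-i\Delta)(2I+i\Delta)^{-1}$. We connect it to a three-level atom with $S=I$, $\mathcal H=0$, $L_1=|1\rangle\langle2|$ and $L_2=|0\rangle\langle1|$.

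At $z=1$, the full and reduced loops are both well-posed. By (5) and (6), their generators are respectively

$$-\frac i\epsilon a^\dagger\Delta a+\frac1{\sqrt\epsilon}(a^\dagger L-L^\dagger a)\qquad\text{and}\qquad iL^\dagger\Delta L. \tag{10}$$

The second is diagonal, so the reduced model predicts that an atom prepared in $|2\rangle$ stays there.

The first generator preserves the span of $e_1=|2;0,0\rangle$, $e_2=|1;1,0\rangle$ and $e_3=|0;1,1\rangle$, where the last two labels are photon numbers. It annihilates $e_1+e_3$. On the vectors $(e_1-e_3)/\sqrt2$ and $e_2$, it has the matrix

$$\begin{bmatrix}0&-\sqrt{2/\epsilon}\\ \sqrt{2/\epsilon}&-i/\epsilon\end{bmatrix}.$$

One eigenvalue tends to $2i$, and its eigenvector tends to $(e_1-e_3)/\sqrt2$. Starting from $e_1$, the probability of finding the atom in $|2\rangle$ therefore tends to

$$\tfrac14|1+e^{2iT}|^2=\cos^2T.$$

At $T=\pi/2$ the reduced model gives probability one, while the true probability tends to zero. The cause is an ordinary two-photon resonance: the atom emits a pair of photons whose large detunings cancel.

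Here $\|S\|=1$ and $\sup_s\|\Phi_{\ell\ell}(s)\|=1$. Thus the strict inequalities in Theorem 4 cannot be relaxed, and (8) cannot be replaced by convergence at every well-posed phase. Corollary 1 still applies, so the set of phases with an appreciable error shrinks to measure zero.

## V. Conclusions

Pointwise convergence of lossless transfer functions, together with strong convergence of the plants, determines the limit of a quantum feedback loop whenever the limiting loop conserves probability. The convergence holds in mean square over the loop phase, and at every phase under the conditions of Theorem 4. We have not treated active linear networks or rates of convergence. Nor have we settled whether a finite-level plant gives a loop which is conservative at almost every phase for every network of infinite order.

## Appendix

### Proof of Theorem 1

*Step 1: A linear system attached to the plant.* For a bounded plant, consider the system

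$$\dot\xi=Y\xi+Mu,\qquad y=L\xi+Su \tag{11}$$

on $\mathfrak h$. Write its solution as $\xi(t)=Z_t\xi(0)+\mathcal B_tu$ and $y=\mathcal C\xi(0)+\mathcal Du$, where $Z_t=e^{tY}$. We express these maps in terms of $U$ alone.

Let $\iota\xi=\xi\otimes e(0)$. The orthogonal complement of the vacuum in $\Gamma(L^2[0,t])$ is a direct integral over the time $s$ of the earliest photon, with fibre $\mathbb C^m\otimes\Gamma(L^2[s,t])$. It is also a direct integral over the time of the latest photon, with fibre $\mathbb C^m\otimes\Gamma(L^2[0,s])$. Using these two decompositions in turn, define the fibrewise isometries

$$J_ty=\int_0^tdb^\dagger(s)\,U_{t,s}\iota y(s),\qquad J_t'u=\int_0^tdb^\dagger(s)\,U_{s,0}^\dagger\iota u(s),$$

where $db^\dagger$ is the creation increment. Every solution of (11) satisfies

$$U_{t,0}\big(\iota\xi(0)+J_t'u\big)=\iota\xi(t)+J_ty. \tag{12}$$

Indeed, by the quantum Itô formula, the left side $\Lambda_t$ obeys

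$$d\Lambda=(Y\Lambda+M\iota u)\,dt+db^\dagger(L\Lambda+S\iota u).$$

Hence $\lambda=\langle e(g),\Lambda\rangle$ solves $\dot\lambda=(Y+g^\dagger L)\lambda+(M+g^\dagger S)u$. Testing the right side of (12) gives

$$\xi(t)+\int_0^t\langle e(g),U_{t,s}e(0)\rangle\, g(s)^\dagger y(s)\,ds.$$

By (1) and (11), this solves the same equation with the same initial value. This proves (12), and so

$$\begin{bmatrix}Z_t&\mathcal B_t\\ \mathcal C&\mathcal D\end{bmatrix}=\begin{bmatrix}\iota&J_t\end{bmatrix}^\dagger U_{t,0}\begin{bmatrix}\iota&J_t'\end{bmatrix} \tag{13}$$

for signals on $[0,t]$.

We need one more operator on signals on $[0,T]$. Put

$$\Phi^U=\mathcal J^\dagger\Phi_{\ell\ell}\,\mathcal J,\qquad (\mathcal Jy)(s)=U_{s,0}^\dagger\iota y(s). \tag{14}$$

For a bounded plant, $\Phi^U=Z\Phi_{\ell\ell}Z^{-1}$, where $Z$ is multiplication by $Z_t$. When $\Phi_{\ell\ell}$ has a square integrable impulse response, this follows from $\iota^\dagger U_{t,0}U_{s,0}^\dagger\iota=Z_{t-s}$ for $s\le t$. In general, use $\Phi_{\ell\ell}(s)/(1+\delta s)$ and let $\delta\downarrow0$. This is the dilation argument for von Neumann's inequality [20].

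For an arbitrary plant, we take (13) and (14) as definitions, with $t=T$ for $\mathcal C$ and $\mathcal D$. All these operators are contractions.

Call a uniformly bounded sequence of operators *convergent* if it converges strongly on $\mathfrak h_0$-valued vectors to an operator which preserves such vectors. Products of convergent sequences are convergent. By dominated convergence, so are operators acting fibrewise by convergent sequences with a common bound.

If $B_k(s)\to B(s)$, then $B_k^\dagger\to B^\dagger$ on decaying exponential functions, and hence strongly. Thus $B_k\to B$ weakly, and also strongly because these operators are isometries. It follows that $P_k\to P$ strongly. Under the hypotheses of the theorem, all the operators in (13) and (14) are therefore convergent.

*Step 2: The loop equations.* Let $\nabla e(x)=x\otimes e(x)$ be the gradient on $\Gamma(\mathcal K)$. Put $\alpha=A^\dagger\nabla$ and $\beta^\dagger=\nabla^\dagger B$. Thus

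$$\alpha(t)e(x)=x_\ell(t)e(x),\qquad \langle e(w),\beta^\dagger y\rangle=\int(B^\dagger w)(s)^\dagger\langle e(w),y(s)\rangle\,ds.$$

On vectors with at most $N$ photons, $\|\alpha\|\le\sqrt N$ and $\|\beta^\dagger\|\le\sqrt{N+1}$. The commutation relation is

$$\alpha(t)\beta^\dagger y=(\Phi_{\ell\ell}y)(t)+\beta^\dagger\alpha(t)y.$$

We write $\beta^\dagger_{s<t}[h(s)]$ for $\beta^\dagger(1_{[0,t]}h)$.

Let $\psi$ have at most $N$ photons, and put $\Psi_0=\Gamma(P)\psi$. Consider the equations

$$\Psi(t)=\Gamma(Q_t)\Big(Z_t\Psi_0+\mathcal B_tu+z\beta^\dagger_{s<t}[Z_{t-s}y(s)]\Big), \tag{15}$$

$$y(t)=\Gamma(Q_t)\Big((\mathcal C\Psi_0+\mathcal Du)(t)+z\beta^\dagger_{s<t}[(\mathcal Cy(s))(t-s)]\Big), \tag{16}$$

$$u(t)=\Gamma(Q_t)\Big(Z_t\alpha(t)\Psi_0+\mathcal B_t[\alpha(t)u]+z\beta^\dagger_{s<t}[Z_{t-s}\alpha(t)y(s)]+z(\Phi^Uy)(t)\Big). \tag{17}$$

The unknowns $u,y$ are formal power series in $z$. Each coefficient lies in $L^2([0,T];\mathbb C^m\otimes\mathfrak h\otimes\Gamma(\mathcal K))$ and has a bounded number of photons.

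The functions $\alpha(t)u(s)$, $\alpha(t)y(s)$ and $1_{s<t}(\mathcal Cy(s))(t-s)$ are square integrable in $(s,t)$. The operators $\mathcal B_t$ and $\beta^\dagger$ act on them in the variable $s$. Hence every operator in (15)–(17) has a bound depending only on the photon number, and is convergent by Step 1.

The map $u\mapsto\Gamma(Q_t)\mathcal B_t[\alpha(t)u]$ lowers the photon number, so it is nilpotent on each bounded range of photon numbers. Thus (17) determines the coefficient $u^{(j)}$ from $y^{(j-1)}$ by a finite sum. Then (16) determines $y^{(j)}$, and (15) determines $\Psi^{(j)}$. The solution is unique, and its $j$th coefficient has at most $N+j$ photons.

Each $\Psi^{(j)}(T)$ is a finite sum of products of convergent operators applied to $\psi$. Under the hypotheses of the theorem, we conclude that

$$\Psi_k^{(j)}(T)\to\Psi^{(j)}(T)\qquad\text{for every }j. \tag{18}$$

*Step 3: Delayed networks.* We show that (4) solves (15)–(17) when the plant is bounded and the network is delayed. Let $t$ lie in a time slice which starts at $t_*$. For $x\in\mathcal N_{t_*}$ and $w\in\mathcal K$, (1) and (3) give

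$$\langle e(w),\hat U_{t,t_*}(z)\,\xi\otimes e(x)\rangle=e^{\langle w,Q_tx\rangle}X_t\xi,\qquad \dot X=(Y+Mf+zg^\dagger L+zg^\dagger Sf)X,$$

where $f=A^\dagger x$, $g=B^\dagger w$ and $X_{t_*}=I$. Because of the delay, replacing $w$ by $Q_tw$ does not change $g$ on the slice. Variation of constants about $Y$ therefore gives

$$\hat U_{t,t_*}\chi=\Gamma(Q_t)\Big(Z_{t-t_*}\chi+\int_{t_*}^tZ_{t-s}Mu(s)\,ds+z\beta^\dagger_{t_*<s<t}[Z_{t-s}y(s)]\Big), \tag{19}$$

where $u(s)=\hat U_{s,t_*}\alpha(s)\chi$ and $y(s)=L\hat U_{s,t_*}\chi+Su(s)$.

This holds first for $\chi=\xi\otimes e(x)$, tested against exponential vectors. Taking homogeneous parts in $x$ and $z$ and using boundedness extends it, coefficient by coefficient, to all $\chi\in\mathfrak h\otimes\Gamma(\mathcal N_{t_*})$ with finitely many photons.

Put $\Psi(t)=W_t(z)\psi$, and take $\chi=\Psi(t_*)$ on each slice. Since $Q_tQ_s=Q_t$ for $s\le t$, concatenating (19) gives (15). Equation (16) follows from $y=L\Psi+Su$ and $\Gamma(Q_t)u(t)=u(t)$.

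To obtain (17), take $t<t'$ in the same slice and apply $\alpha(t')$ to (15). The left side becomes $\hat U_{t,t_*}\alpha(t')\Psi(t_*)$. On the right, $\alpha(t')$ commutes with $\Gamma(Q_t)$. Its commutator with $\beta^\dagger$ contributes

$$zZ_t\big(\Phi_{\ell\ell}1_{[0,t]}Z^{-1}y\big)(t')=zZ_t\big(\Phi_{\ell\ell}Z^{-1}y\big)(t'),$$

where the delay removes the cutoff. For almost every $t'$, all the terms are now continuous in $t$. Letting $t\uparrow t'$ through rational values gives (17).

Thus $\Psi^{(j)}(T)$ is the $j$th Taylor coefficient of $W_T(z)\psi$. This remains true for any plant with a delayed network. Indeed, along an approximation by bounded plants, both the finite product (4) and the coefficients (18) converge.

*Step 4: General networks.* The delayed networks $e^{-s\tau}\Phi(s)$ converge to $\Phi$ as $\tau\downarrow0$. Their coefficients have norm at most $\|\psi\|$ by Cauchy's estimate. By (18), their evolutions converge for $|z|<1$ to

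$$W_T(z)\psi:=\sum_{j\ge0}z^j\Psi^{(j)}(T).$$

The bound $\|W_T(z)\psi\|\le\|\Gamma(P)\psi\|$ passes to the limit and extends the definition to all $\psi$. Continuity follows from (18), dominated convergence of the series and density. Uniqueness holds because every network is a limit of delayed networks. $\square$

### Proof of Theorem 2

Fix bounded, compactly supported $f,g\in L^2(\mathbb R_+;\mathbb C^p)$. Let $\Psi_0=\xi\otimes e(x)$, where $\Omega_0x=(\eta_0,f)$. We first take $|z|<1$, and read (15)–(17) order by order in $z$ and $x$.

Let $v(t)$ and $a(t)$ be the annihilation operators whose eigenvalues on exponential vectors are the signals $v(t)$ and $\eta(t)$ of (7). For $t>s$, the operator $v(t)$ commutes with $\Gamma(Q_s)$, with $\alpha$, and with $\beta^\dagger$ on signals supported in $[0,s]$. It acts on $\Psi_0$ as multiplication by $(f(t),0)$. By causality and uniqueness in Step 2, it acts in the same way on $\Psi(s)$, $u(s)$ and $y(s)$. Hence $\Psi(s)\in\mathfrak h\otimes\Gamma(\mathcal N_s)$, and its future inputs are in the state $e(f1_{(s,\infty)})$.

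By (7), we may therefore replace $\alpha(t)$ in (17) by $H_\ell a(t)+K_{\ell e}f(t)$. Moreover,

$$a(t)\beta^\dagger_{s<t}[h(s)]=\int_0^te^{F(t-s)}G_\ell h(s)\,ds+\beta^\dagger_{s<t}[a(t)h(s)],$$

$$(\Phi^Uy)(t)=K_{\ell\ell}y(t)+\int_0^tH_\ell e^{F(t-s)}G_\ell Z_{t-s}y(s)\,ds.$$

Comparing (16) and (17) with (15) gives

$$u=(H_\ell a(t)+K_{\ell e}f)\Psi+zK_{\ell\ell}y,\qquad y=L\Psi+Su.$$

These are the equations (6), applied to $\Psi$.

Define the bounded map $R_t:\Gamma(\mathcal K)\to\Gamma(\mathbb C^n)$ by

$$R_te(w)=\exp\Big(\int_0^tg^\dagger w_e\Big)\,e(\eta(t)),$$

where $\eta$ is associated with $w$ as in (7). Then $R_t\Gamma(Q_t)=R_t$ and $R_ta(t)=aR_t$. By (7), $\partial_tR_t\chi=\mathcal L(g(t),f(t))R_t\chi$ whenever $v(t)$ acts on $\chi$ as multiplication by $(f(t),0)$. Also,

$$R_t\beta^\dagger_{s<t}[h(s)]=\int_0^t\kappa(t,s)R_th(s)\,ds,$$

$$\kappa(t,s)=g(s)^\dagger K_{e\ell}+\int_s^tg(r)^\dagger H_ee^{F(r-s)}G_\ell\,dr+a^\dagger e^{F(t-s)}G_\ell .$$

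This kernel satisfies $\partial_t\kappa=[\mathcal L,\kappa]$ and $\kappa(t,t)=g(t)^\dagger K_{e\ell}+a^\dagger G_\ell$. Applying $R_t$ to (15) and differentiating shows that $\varphi_z(t)=R_t\Psi(t)$ satisfies

$$\dot\varphi_z=\mathcal G_z(g(t),f(t))\varphi_z,\qquad \varphi_z(0)=\xi\otimes e(\eta_0). \tag{20}$$

So far this holds order by order. Integrate (20) and test it against a vector with finitely many oscillator quanta. Both sides are then analytic in $|z|<1$ and entire in a scalar multiplying $x$. Hence the full function $\varphi_z$ is a weak solution of (20), bounded uniformly in $z$ and $t$.

Now let $|z_0|=1$ be a well-posed point, and let $z=rz_0$ with $r\le1$ close to $1$. The operator $\mathcal G_z^\dagger$ maps vectors with at most $N$ quanta to vectors with at most $N+1$ quanta. On these vectors it is norm continuous in $z$ and has norm at most $c(N+1)$, with $c$ independent of $z$ and $t$.

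On an interval of length $\delta<1/c$, the $j$th iterate of the tested equation is therefore bounded by a constant times $(c\delta)^j\binom{N+j}{j}$, which is summable. Proceeding interval by interval, bounded weak solutions of (20) are unique, and uniformly bounded ones depend weakly continuously on $z$.

At $z_0$, such a solution is $\langle e(g1_{[0,t]}),U_t^{z_0}\,\xi\otimes e(\eta_0)\otimes e(f)\rangle$. The future inputs are unchanged in both models. Hence $W_T(rz_0)$ converges weakly to $\Gamma(\Omega_T)^\dagger U_T^{z_0}\Gamma(\Omega_0)$ on $\mathfrak h\otimes\Gamma(\mathcal N_0)$. This operator is an isometry, so the loop is conservative at $z_0$. $\square$

### Proof of Theorem 3

Let $\Psi_k^{(j)}$ and $\Psi^{(j)}$ be the Taylor coefficients of $W_T^k(z)\psi$ and $W_T(z)\psi$. By Theorem 1 and Cauchy's formula, $\Psi_k^{(j)}\to\Psi^{(j)}$ for every $j$. Parseval's identity gives

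$$\sum_j\|\Psi_k^{(j)}\|^2\le\|\Gamma(P_k)\psi\|^2\longrightarrow\|\Gamma(P)\psi\|^2=\sum_j\|\Psi^{(j)}\|^2,$$

where the last equality uses conservativity. The coefficient sequences therefore converge weakly in $\ell^2$, and the upper limit of their norms is at most the norm of their limit. Hence they converge in norm. A second use of Parseval's identity gives (8).

A loop with a delayed network is conservative by (4). For a finite order network and a finite-level plant, $\det(I-zSK_{\ell\ell})$ is a polynomial which equals $1$ at $z=0$. It has finitely many zeros, and Theorem 2 applies at every other point of the circle.

For the converse, take $\mathfrak h=\mathbb C^2$, $S=I$, $\mathcal H=0$ and $L=c\otimes|0\rangle\langle1|$, where $c\in\mathbb C^m$ is a unit vector. Let $\psi=|1\rangle\otimes e(0)$ and $h(t)=e^{-t/2}c$. Equations (15)–(17) give $u^{(0)}=0$, $y^{(0)}=h\otimes|0\rangle$ and $u^{(1)}=\Phi_{\ell\ell}h\otimes|0\rangle$, and then

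$$\Psi^{(1)}(T)=|0\rangle\otimes Q_TB(1_{[0,T]}h)-\Big(\int_0^Te^{-(T-t)/2}c^\dagger(\Phi_{\ell\ell}h)(t)\,dt\Big)\psi.$$

By (8), this vector converges for every $T$. Its one-photon part shows that $(\Phi_k)_{e\ell}h\to\Phi_{e\ell}h$ on bounded intervals, and hence weakly in $L^2$. The scalar in parentheses is bounded by $1$, and its Laplace transform in $T$ is $c^\dagger\Phi_{\ell\ell}(s)c/(s+\frac12)^2$. Taking Laplace transforms and polarizing in $c$ gives $B_k(s)\to B(s)$. $\square$

### Proof of Theorem 4

*(a)* Replacing $(S,L)$ by $(zS,zL)$, we may assume that $z=1$. Let $\psi$ be a unit vector with at most $N$ photons. Consider first a delayed network satisfying (a). Write $W_t=W_t(1)$ and $\psi_j=W_{t_j}\psi$, and let $N_j$ be the number operator of the modes $BL^2[t_{j-1},t_j]$. We claim that

$$\mathsf n:=\sum_j\langle\psi_j,N_j\psi_j\rangle\le c, \tag{21}$$

where $c$ does not depend on the network.

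Put $\mathsf x_j=W_{t_j}^\dagger\nabla\psi_j$. On the $j$th slice $I_j$, put $\mathsf u=A^\dagger\mathsf x_{j-1}$ and $\mathsf y=B^\dagger\mathsf x_j$, so that $\mathsf n=\|\mathsf y\|^2$. The $j$th step leaves the modes $\mathcal R$ in (3) unchanged, so

$$\mathsf x_j-\mathsf x_{j-1}=B1_{I_j}\mathsf y-A1_{I_j}\mathsf u.$$

Together with the delay, this gives the first of the relations

$$\mathsf u=A^\dagger\mathsf x_0+\Phi_{\ell\ell}\mathsf y,\qquad \mathsf y(t)=W_t^\dagger SW_t\,\mathsf u(t)+W_t^\dagger LW_t\psi_0.$$

The second is the input-output relation of the plant. For exponential vectors on one slice, it follows by differentiating (1) with respect to $g^\dagger$. Since $\nabla$ is closed and the exponential vectors span a core, it extends to all vectors with finite mean photon number. By induction, every $\psi_j$ is such a vector.

Use the norm $\|e^{-\sigma t}\,\cdot\,\|_{L^2[0,T]}$, in which $\Xi$ is a contraction. With $q=\|D_2SD_1\|$ and $d=\sqrt N+\sqrt T\|L\|$, the two relations give

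$$\|D_2\mathsf y\|\le q\|D_2\mathsf y\|+\|D_2\|d,\qquad \|\mathsf y\|\le\|D_1\|\,\|D_2\mathsf y\|+d.$$

Since $q<1$, this proves (21).

We now argue as in Julia's lemma on angular derivatives. For $0<r<1$, put $\phi_j=\hat U_{t_j,t_{j-1}}(1)W_{t_{j-1}}(r)\psi$, so that $W_{t_j}(r)\psi=r^{N_j}\phi_j$. Telescoping gives

$$\|\psi_0\|^2-\langle W_T\psi,W_T(r)\psi\rangle=\sum_j\langle\psi_j,(1-r^{N_j})\phi_j\rangle,\qquad \sum_j\langle\phi_j,(1-r^{2N_j})\phi_j\rangle\le1.$$

We have $0\le1-r^{N_j}\le(1-r)N_j$ and $1-r^{N_j}\le1-r^{2N_j}$. The Cauchy–Schwarz inequality therefore yields

$$\|W_T\psi-W_T(r)\psi\|^2\le2\sqrt{(1-r)c}=:\delta(r)^2.$$

Consequently, for $r<r'<1$,

$$\|W_T(r')\psi-W_T(r)\psi\|\le2\delta(r),\qquad \|W_T(r)\psi\|\ge\|\Gamma(P)\psi\|-\delta(r). \tag{22}$$

The networks $e^{-s\tau}\Phi_k$ satisfy (a) with the same constants. By Theorem 1, (22) passes to every $\Phi_k$ and then to $\Phi$. The radial limits thus exist, are conservative, and are approached uniformly in $k$. We may therefore interchange the limits $r\uparrow1$ and $k\to\infty$. General $\psi$ follow by density.

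*(b)* Part (a), applied to a constant sequence with $D_1=\gamma I$ and $D_2=I$, shows that the limiting loop is conservative.

Let $C=\operatorname{diag}(\frac12I_p,I_m)$ on $\mathcal K$. Every network satisfying (b) has $\|CB\|^2\le\frac14+\frac34\gamma^2$. Choose $\lambda>1$ such that $q^2:=\lambda^2(\frac14+\frac34\gamma^2)<1$. For a delayed network satisfying (b) and for $x\in\mathcal N_0$, put

$$E=(I-\lambda^2B^\dagger C^2B)^{1/2},\qquad \tilde B=\begin{bmatrix}\lambda CB\\E\end{bmatrix},\qquad \tilde x=\begin{bmatrix}Cx\\-\lambda E^{-1}B^\dagger C^2x\end{bmatrix}.$$

Then $\tilde B$ is an isometry into $\mathcal K\oplus L^2(\mathbb R_+;\mathbb C^m)$, and $A^\dagger\tilde B=\lambda\Phi_{\ell\ell}$ is a delayed convolution. These are the only properties of $B$ used in (4) and in Step 3, so $\tilde B$ defines contractions $\tilde W_T(z)$ which solve the loop equations. Also, $\tilde B^\dagger\tilde x=0$ and $\|\tilde x\|^2\le\|x\|^2/(1-q^2)$.

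Let $\pi$ be the projection onto $\mathcal K$. Then

$$\Gamma(C)W_T(z)\,\xi\otimes e(x)=\Gamma(\pi)\tilde W_T(z/\lambda)\,\xi\otimes e(\tilde x).$$

Indeed, $\Gamma(C)$ and $\Gamma(\pi)$ commute with $\alpha(t)$ and $\Gamma(Q_t)$. Order by order in $z$ and $x$, both sides therefore arise from (15)–(17) with $CB$ in place of $B$ in $\beta^\dagger$, and with initial vector $\xi\otimes e(Cx)$. That solution is unique.

By Cauchy's estimate, the $j$th Taylor coefficient of the left side has norm at most

$$\lambda^{-j}\|\xi\|\exp\frac{\|x\|^2}{2(1-q^2)}.$$

This bound holds for all $x\in\mathcal K$, since $W_T=W_T\Gamma(P)$. By Theorem 1, it extends to every network satisfying (b).

The series for $\Gamma(C)W_T^k(z)\,\xi\otimes e(x)$ thus converges on the closed disc uniformly in $k$. For $\xi\in\mathfrak h_0$ it also converges termwise as $k\to\infty$. Since $\Gamma(C)$ is self-adjoint with dense range, the weak radial limits exist, and $W_T^k(z)\psi\to W_T(z)\psi$ weakly for $|z|=1$. Finally,

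$$\limsup_k\|W_T^k(z)\psi\|\le\|\Gamma(P)\psi\|=\|W_T(z)\psi\|,$$

so the convergence is in norm. $\square$
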